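\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times, amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{Consistency of the Wasserstein Out-of-Distribution Test\\ from a Single Dual Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of uniform consistency for the Wasserstein Out-of-Distribution (OOD) test of Caron, Hicks and Mavroudis. Kantorovich duality reduces the question to one real-valued sample mean, so no convergence rate for empirical measures is needed and the dimension plays no role. Their theorem, read with no restriction on the distributions, is false. We prove it under a moment bound of the lowest possible order, and with no distributional assumption when separation is measured with a capped metric. In their regime of finite critical values, the capped condition is also necessary for consistency at all critical values.
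\end{abstract}

\section{Introduction}

OOD detection asks whether the data met at deployment follow the distribution learnt in training. \citet{caron2024} treat it as a goodness-of-fit problem based on the Wasserstein distance $W_p$. Their main result, Theorem 3.1, states that with $m$ test points the power tends to one, uniformly over alternatives whose distance from the null is of larger order than $m^{-1/2}$. Their proof follows the classical one for the Kolmogorov--Smirnov (KS) test \citep[Section 14.2]{lehmann2005}. It applies the triangle inequality and then asserts that the rescaled sampling error $m^{1/2}W_p(Q_m,\hat Q_m)$ is tight. This assertion carries the whole difficulty. It is not proved there, and it can fail even for a two-point distribution.

Other analyses of power also go through the sampling error. \citet{hallin2021} use its convergence to zero to treat fixed alternatives, and \citet{maillard2026} obtain separation rates governed by its expectation. Bounding it takes covering or multiscale arguments \citep{bolley2007,fournier2015,weed2019}. \citet{lee2026} derive minimax rates with different, multiscale tests. Closer to our method, \citet{massey1950} bounds the power of the KS test by looking at a single point, and \citet{kravtsova2025} uses a single dual optimizer to bound the power of transport tests on a fixed finite space. Dual potentials also underlie the limit theorems of \citet{delbarrio2019}.

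In this work we take the single-potential route and never estimate the sampling error. Our main observation is that acceptance confines the sample mean of one potential to a short interval far from its expectation. Chebyshev's inequality excludes this when the variance is small, and the central limit theorem excludes it otherwise. The unrestricted statement in \citet{caron2024} cannot be proved, since Section~\ref{sec:counter} refutes it. We therefore prove a corrected statement, together with a converse showing that the correction is exact.

\section{Problem Framework}

Fix $p\in[1,\infty)$. Let $P$ be the in-distribution model on $\R^d$, written $P_\theta$ by \citet{caron2024}. At test time we observe i.i.d.\ points $Y_1,\dots,Y_m\sim Q$, with empirical measure $\hat Q_m$, and test $H_0:Q=P$ against $H_1:Q\ne P$. The statistic and its power at the critical value $\lambda_m\ge0$ are
\[
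T_m=m^{1/2}W_p(P,\hat Q_m),\qquad \varrho_m(P,Q)=\Pr(T_m>\lambda_m).
\]
Here $W_p(\mu,\nu)^p=\inf\E\|X-Y\|^p$, the infimum being over couplings $X\sim\mu$, $Y\sim\nu$. We condition on the training data, so $P$ and $\lambda_m$ are not random.

\begin{problem}[Uniform Consistency]\label{prob}
Given $\Delta_m\to\infty$, decide whether $\varrho_m(P,Q)\to1$ uniformly over the alternatives with $m^{1/2}W_p(P,Q)\ge\Delta_m$.
\end{problem}

\begin{remark}[The Original Statement]
Theorem 3.1 of \citet{caron2024} claims a positive answer. We follow their proof in reading the $n^{1/2}$ in their separation condition as $m^{1/2}$, and in computing the statistic from the sample. (With $Q$ itself in place of $\hat Q_m$, the claim is a tautology.) Their proof also takes $\lambda_m$ to have a finite limit. We need only $\lambda_m=o(\Delta_m)$.
\end{remark}

\section{The Wasserstein OOD Test through Duality}

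A sample of size $m$ is unlikely to meet a set of probability much less than $1/m$, however much that set contributes to $W_p$. To discount such sets, we cap the cost of a single move. Define the metric $\kappa_m$ and its Wasserstein distance $V_m$ by
\[
\kappa_m(x,y)=\min\{m^{1/2}\|x-y\|,\;m^{1/p}\},\qquad
V_m(\mu,\nu)^p=\inf_{X\sim\mu,\,Y\sim\nu}\E\,\kappa_m(X,Y)^p .
\]
Thus $V_m\le m^{1/2}W_p$. Capped ground metrics are a familiar device \citep[e.g.,][]{pele2009}. Here the cap enters only the analysis, and the test is unchanged. We write $M_q(\mu)$ for the $L^q(\mu)$ norm of $x\mapsto\|x\|$, where $1\le q\le\infty$, and $\mu f$ for $\int f\,d\mu$.

\subsection{Identifiability and Power}

We begin with the main result. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Uniform Consistency]\label{thm:main}
Let $\Delta_m\to\infty$ and $\lambda_m=o(\Delta_m)$. Then $\varrho_m(P,Q)\to1$ uniformly over each of the following classes.
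\begin{enumerate}
\item[(a)] All pairs $(P,Q)$ with $V_m(P,Q)\ge\Delta_m$.
\item[(b)] For $p\le2$, all pairs with $m^{1/2}W_p(P,Q)\ge\Delta_m$ and $M_q(P),M_q(Q)\le M$, where $1/q=1/p-1/2$ and $M<\infty$ is fixed.
\end{enumerate}
\end{theorem}

Part (b) has the original separation condition, with $\Delta_m$ diverging arbitrarily slowly when $\lambda_m$ is bounded. It asks for second moments when $p=1$ and bounded support when $p=2$. For $p\le2$ it covers all distributions on a given compact set, which is the setting of Appendix B of \citet{caron2024}. Section~\ref{sec:counter} shows that $q$ cannot be lowered, and that for $p>2$ even compact support is not enough.

For their finite-sample bound, \citet{caron2024} invoke a concentration theorem of \citet{bolley2007}, whose hypothesis is the transport inequality \eqref{eq:T} below. This case also has a direct proof.

\begin{theorem}[Non-Asymptotic Lower Bound]\label{thm:exp}
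Suppose that, for some $\phi>0$ and all distributions $\nu$,
\begin{equation}\label{eq:T}
W_p(\nu,Q)\le\sqrt{2\,\KL(\nu,Q)/\phi}.
\end{equation}
If $m\ge1$ and $m^{1/2}W_p(P,Q)\ge\Delta_m\ge\lambda_m$, then
\[
\varrho_m(P,Q)\ge1-\exp\{-\phi(\Delta_m-\lambda_m)^2/2\}.
\]
\end{theorem}

This implies the bound in their Theorem 3.2, which has a smaller constant in place of $\phi$. It also answers Problem~\ref{prob} positively for alternatives satisfying \eqref{eq:T} with a common $\phi$, whenever $\Delta_m-\lambda_m\to\infty$. For $p\le2$ these include Gaussians with uniformly bounded covariance \citep{talagrand1996}.

Lastly, we show that condition (a) is the exact one. Let $\hat P_m$ be the empirical measure of $m$ independent draws from $P$. Tightness of $m^{1/2}W_p(P,\hat P_m)$ means precisely that every level $\alpha\in(0,1)$ can be met with a finite critical value, as the original proof presumes.

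\begin{theorem}[Converse]\label{thm:conv}
Suppose that $m^{1/2}W_p(P,\hat P_m)$ is tight, and let $(Q_m)$ be any sequence of alternatives. Then $\varrho_m(P,Q_m)\to1$ for every constant critical value if and only if $V_m(P,Q_m)\to\infty$.
\end{theorem}

In this regime, Theorem~\ref{thm:main}(a) therefore covers every sequence of alternatives for which the original conclusion holds at all critical values. In particular, it covers every separated sequence for which the tightness asserted in the original proof does hold.

\subsection{Discussion of the Argument}

\noindent\emph{Q1: Why is one potential enough?}
\medskip

By duality, a Wasserstein distance is a supremum over functions. An upper bound on the sampling error must control all of them at once, and this is where covering arguments and the dimension enter. Power needs only a lower bound on $T_m$, which any one function supplies. For $p=1$, choose a $1$-Lipschitz $g$ with $Qg-Pg=W_1(P,Q)$. Then $T_m\ge\Delta_m+m^{1/2}(\hat Q_mg-Qg)$, and for $\Delta_m>\lambda_m$ Chebyshev's inequality gives
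\[
1-\varrho_m(P,Q)\le M_2(Q)^2/(\Delta_m-\lambda_m)^2 .
\]
This is the idea of \citet{massey1950} applied to $W_1$, and it is a complete proof of part (b) for $p=1$.

\medskip
\noindent\emph{Q2: What changes for general $p$?}
\medskip

For $p>1$ the fluctuations of $\hat Q_mg$ can exceed the signal, so a one-sided bound no longer suffices. We use the dual inequality a second time, starting from a sample of $P$ coupled to the data. This bounds $\hat Q_mg$ from the other side. Large fluctuations then help, because they make a short interval hard to hit.

\section{Examples}

We give two examples, the first about the original statement and the second about its proof. In both, $P$ is uniform on $[0,1]$. The quantile coupling bounds $W_p(P,\hat P_m)$ by the KS distance between $P$ and $\hat P_m$. The null statistic is therefore tight, and finite critical values exist at every level.

\subsection{Rare Outliers}\label{sec:counter}

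Let $k\in[1,\infty]$ satisfy $\gamma:=1/p-1/k<1/2$. Choose $a>1$ with $a\gamma<1/2$, and set
\[
\eta=m^{-a},\qquad Q_m=(1-\eta)P+\eta\,\delta_{1+\eta^{-1/k}} .
\]
Then $M_k(Q_m)\le2$. Every coupling of $P$ and $Q_m$ moves mass $\eta$ a distance at least $\eta^{-1/k}$, so
\[
m^{1/2}W_p(P,Q_m)\ge m^{1/2-a\gamma}\to\infty .
\]
However, samples of size $m$ from $P$ and $Q_m$ can be coupled to agree except with probability at most $m\eta\to0$. Every test of level $\alpha$ thus has power at most $\alpha+o(1)$ against $Q_m$.

Taking $k=p$ refutes the unrestricted statement for every $p$. Taking $k<q$ when $p\le2$, and $k=\infty$ when $p>2$, shows that the exponents in Theorem~\ref{thm:main}(b) are optimal. The construction goes back to \citet{bahadur1956}, and \citet[Proposition 2]{lee2026} use it for Wasserstein testing on unbounded spaces. We have only tuned it to a moment constraint.

\subsection{A Two-Point Alternative}

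Let $p=2$ and $Q=(\delta_0+\delta_1)/2$. Then $W_2(Q,\hat Q_m)=|\hat Q_m(\{1\})-1/2|^{1/2}$, which has order $m^{-1/4}$. Hence $m^{1/2}W_2(Q,\hat Q_m)\to\infty$ in probability, and the tightness step of the original proof fails. It also fails for every $Q$ with a density in dimension $d\ge3$ \citep{dudley1969}. Neither failure affects Theorem~\ref{thm:main}.

\section{Conclusion}

Uniform consistency of the Wasserstein OOD test follows from duality and two classical facts about a real-valued sample mean. The same short argument serves for every $p$ and every dimension, and its hypothesis is necessary in the regime of finite critical values. When calibrated critical values diverge, the theorem still applies if $\lambda_m=o(\Delta_m)$, but we do not claim that this separation is optimal.

\appendix

\section{Proofs of Theorems}\label{app:proofs}

The textbook facts (K), (C) and (L) used below are stated in Appendix~\ref{app:facts}. The proof of the main theorem does not rely on the other two theorems.

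\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
If $\Delta_m\to\infty$ and $\lambda_m=o(\Delta_m)$, then $\varrho_m(P,Q)\to1$ uniformly over (a) pairs with $V_m(P,Q)\ge\Delta_m$, and (b) pairs with $m^{1/2}W_p(P,Q)\ge\Delta_m$ and $M_q(P),M_q(Q)\le M$, where $1/q=1/p-1/2\ge0$.
\end{theorem}

\begin{proof}
(a) It suffices to treat an arbitrary sequence of such pairs, and we drop the index $m$ where possible. Put $v=V_m(P,Q)\to\infty$ and normalize: $\kappa=\kappa_m/v$, $V=V_m/v$, and $r=\lambda_m/v\to0$. Then $V(P,Q)=1$ and $\kappa^p\le mv^{-p}$. Acceptance implies
\[
\hat Q\in B:=\{\nu:V(P,\nu)\le r\}.
\]
Duality (K) gives an optimal coupling $\pi$ of $P$ and $Q$, and functions with $g(y)-f(x)\le\kappa(x,y)^p$ everywhere and equality $\pi$-almost surely. Integrating against couplings, we get $Qg-Pf=1$ and
\begin{equation}\label{eq:dual}
\nu g-\mu f\le V(\mu,\nu)^p\qquad\text{for all }\mu,\nu .
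\end{equation}
Realize the data as the second coordinates of i.i.d.\ pairs $(X_i,Y_i)\sim\pi$, and let $\hat P$ be the empirical measure of the $X_i$. Define $U\ge0$ by
\[
U^p=\frac1m\sum_{i=1}^m\kappa(X_i,Y_i)^p=\hat Qg-\hat Pf .
\]
Then $V(\hat P,\hat Q)\le U$. Since $U^p$ has mean $1$ and variance at most $v^{-p}$, we have $\Pr(U>2)\to0$.

\emph{Acceptance confines a sample mean.} Let $S=\hat Qg-Qg$, and let $s=\sup_{\nu\in B}(\nu g-Qg)$, which is not random. Taking $\mu=P$ in \eqref{eq:dual} gives $s\le r^p-1$, so $s\le-1/2$ for large $m$. If $\hat Q\in B$, then $V(\hat P,\nu)\le U+2r$ for every $\nu\in B$, and taking $\mu=\hat P$ in \eqref{eq:dual} gives
\[
0\le s-S\le(U+2r)^p-U^p .
\]
So if the test accepts and $U\le2$, then $S\in I:=[s-\varepsilon,s]$, where $\varepsilon=(2+2r)^p-2^p\to0$.

\emph{The sample mean misses $I$.} The variable $S$ is the sum of the independent centred terms $(g(Y_i)-Qg)/m$, which by (K) are bounded in absolute value by $v^{-p}\to0$. Let $\sigma^2$ be its variance. Along a subsequence where $\sigma\to0$, Chebyshev's inequality gives $\Pr(S\in I)\le4\sigma^2\to0$. Along one where $\sigma$ is bounded away from $0$, the central limit theorem (L) gives $\Pr(S\in I)\le\varepsilon/\sigma+o(1)\to0$. Every subsequence has a further subsequence of one of these two kinds. Hence
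\[
1-\varrho_m(P,Q)\le\Pr(U>2)+\Pr(S\in I)\to0 .
\]

(b) Write $z=\|x-y\|$. If $p<2$, the cap changes the metric only when $z>m^{1/q}$, and then $m^{p/2}<z^{q-p}$. Thus $m^{p/2}z^p\le\kappa_m(x,y)^p+z^q$ always, and integrating against any coupling gives $V_m(P,Q)^p\ge\Delta_m^p-(2M)^q$. If $p=2$, then $z\le2M$ on the supports, so $\kappa_m(x,y)=m^{1/2}\min\{z,1\}\ge m^{1/2}z/(1+2M)$. In both cases $V_m(P,Q)\ge\Delta_m/(2+2M)$ for large $m$, and (a) applies.
\end{proof}

The next proof combines the argument of \citet{csiszar1984} for convex sets of measures with the conditioning method of \citet{marton1996}. Only the application is ours.

\begin{theorem}[Restatement of Theorem~\ref{thm:exp}]
If $Q$ satisfies \eqref{eq:T} and $m^{1/2}W_p(P,Q)\ge\Delta_m\ge\lambda_m$, then $1-\varrho_m(P,Q)\le\exp\{-\phi(\Delta_m-\lambda_m)^2/2\}$.
\end{theorem}

\begin{proof}
Let $A=\{T_m\le\lambda_m\}$. We may assume $\beta=\Pr(A)>0$. By symmetry, $\nu=\E[\hat Q_m\mid A]$ is the law of each $Y_i$ given $A$, and it has a density $h\le1/\beta$ with respect to $Q$. Convexity (C) gives $m^{1/2}W_p(P,\nu)\le\lambda_m$. Since $\E\prod_ih(Y_i)=1$, Jensen's inequality gives
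\[
m\,\KL(\nu,Q)=\E\Big[\log\prod_ih(Y_i)\Bigm|A\Big]\le\log\E\Big[\prod_ih(Y_i)\Bigm|A\Big]\le\log\frac1\beta .
\]
The triangle inequality through $\nu$ and \eqref{eq:T} now yield $\Delta_m\le\lambda_m+\sqrt{2\log(1/\beta)/\phi}$. Solving for $\beta$ finishes the proof.
\end{proof}

We close with the converse.

\begin{theorem}[Restatement of Theorem~\ref{thm:conv}]
If $m^{1/2}W_p(P,\hat P_m)$ is tight, then $\varrho_m(P,Q_m)\to1$ for every constant critical value if and only if $V_m(P,Q_m)\to\infty$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(a). For necessity, suppose that $V_m(P,Q_m)^p\le K<\infty$ along a subsequence, and restrict to it. Draw i.i.d.\ pairs $(X_i,Y_i)$ from a coupling that is optimal for $V_m$. By Markov's inequality, each pair reaches the cap $\kappa_m^p=m$ with probability at most $K/m$. So no pair reaches it with probability at least $(1-K/m)^m\to e^{-K}$. On that event,
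\[
T_m\le R_m:=m^{1/2}W_p(P,\hat P_m)+\Big(\frac1m\sum_{i=1}^m\kappa_m(X_i,Y_i)^p\Big)^{1/p}.
\]
The first term is tight by assumption, and the second has $p$-th moment at most $K$. Choose $\lambda$ with $\Pr(R_m>\lambda)\le e^{-K}/2$ for all large $m$. Then $\liminf\Pr(T_m\le\lambda)\ge e^{-K}/2$ along the subsequence, so the power at $\lambda$ does not tend to one.
\end{proof}

\section{Standard Facts on Distances and Sums}\label{app:facts}

Wasserstein distances of order $p\ge1$ satisfy the triangle inequality \citep[Chapter 6]{villani2009}. The divergence $\KL(\nu,Q)$ equals $\int\log(d\nu/dQ)\,d\nu$ if $\nu\ll Q$, and is infinite otherwise. We also use the following facts.

\begin{itemize}
\item[(K)] \emph{Kantorovich duality} \citep[Theorem 5.10]{villani2009}. Let $\kappa$ be a bounded, complete, separable metric, and let $P,Q$ be Borel probability measures. There are a coupling $\pi$ that is optimal for the cost $\kappa^p$, and bounded Borel functions $f,g$, such that
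\[
g(y)=\inf_x\{f(x)+\kappa(x,y)^p\}\ \text{ for all }y,\qquad g(y)-f(x)=\kappa(x,y)^p\quad\pi\text{-a.s.}
\]
The first identity implies $\sup g-\inf g\le\sup\kappa^p$. In Q1 we use the Kantorovich--Rubinstein form of the same theorem: for distributions with finite first moments, $W_1(P,Q)$ is the maximum of $Qg-Pg$ over $1$-Lipschitz $g$.

\item[(C)] \emph{Convexity} \citep[Theorem 4.8]{villani2009}. For a random probability measure $\xi$, we have $W_p(P,\E\xi)^p\le\E\,W_p(P,\xi)^p$.

\item[(L)] \emph{Lindeberg's theorem for bounded terms} \citep[Theorem 27.2]{billingsley1995}. Let $S_m$ be a finite sum of independent centred variables bounded in absolute value by $b_m$, and let $\sigma_m^2>0$ be its variance. If $b_m/\sigma_m\to0$, then $S_m/\sigma_m$ converges in law to $\mathcal N(0,1)$. The limiting distribution function is continuous, so the distribution functions converge uniformly. Hence $\Pr(S_m\in I)\le|I|/\sigma_m+o(1)$ uniformly over intervals $I$, where $|I|$ is the length of $I$.
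\end{itemize}

These facts hold on any complete separable metric space. So do Theorems~\ref{thm:main}--\ref{thm:conv}, with $\|x-y\|$ replaced by the metric and $\|x\|$ by the distance to a base point.

\end{document}
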